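# Selecting Multiple Bandit Arms with a Union Bound Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an algorithm that selects the best $m$ of $n$ bandit arms may divide its mistake probability among the arms *after* seeing the data. The Adapt method of Kalyanakrishnan & Stone (2010) does so, and we show that its bound is invalid: even under uniform sampling, it can tend to 0 while the probability of a mistake tends to 1. We give a replacement, valid under every sampling policy, in which an arm pays only for its plausible rivals on the other side of the boundary. The resulting stopping rule is first-order optimal in two senses. At high confidence, and away from the ends of the reward range, it needs only $1+o(1)$ times the evidence accepted by any valid monotone rule, uniformly in $n$, $m$ and the tolerance. On bandits with a fixed set of distinct means, it also attains the optimal leading constant of the sample complexity among all algorithms, even when $\ln n$ far exceeds $\ln(1/\delta)$.

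## 1. Introduction

We consider the problem of *when to stop* in subset selection. An experimenter has sampled $n$ random variables in some adaptive manner, and wishes to certify, with mistake probability at most $\delta$, that the $m$ with the highest averages are a good choice.

Our starting point is the Explore-$m$ problem of Kalyanakrishnan & Stone (2010). Those authors observe that giving each arm a mistake probability of $\delta/n$ is wasteful when few arms lie near the boundary between the best $m$ and the rest. Their Adapt method therefore lets the data decide each arm's share. The standard later rules fix the shares in advance. LUCB divides $\delta$ equally among the arms (Kalyanakrishnan et al., 2012; Kaufmann & Kalyanakrishnan, 2013). LUCB++ uses $\delta/(2(n-m))$ on one side of the boundary and $\delta/(2m)$ on the other (Simchowitz et al., 2017). Likelihood ratio rules divide it among $m(n-m)$ pairs (Garivier & Kaufmann, 2016; Kaufmann & Koolen, 2021).

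In this paper we determine how much hindsight is permissible. The multiplicity can be read from the data, whatever the sampling policy. The evidence that a selected arm's mean exceeds $x$ must be discounted by the number of *rejected* arms whose means might reach $x$, and symmetrically for rejected arms. To first order, this discount is both sufficient and necessary.

Section 2 defines sound stopping rules. In Section 3 we refute the bound behind Adapt and prove our replacement sound. Section 4 compares the new rule with all monotone rules, and Section 5 with all algorithms. Section 6 discusses related work.

## 2. Problem Statement

There are $n$ independent Bernoulli arms with means $p_1\ge\dots\ge p_n$; algorithms do not know this numbering. Fix $1\le m<n$ and $0\le\epsilon<1$. Let $T_m=\{1,\dots,m\}$ and $B=\{a:p_a<p_m-\epsilon\}$. A set of $m$ arms is *wrong* if it meets $B$.

A *state* $\sigma$ records each arm's number of pulls $N_a\ge1$ and empirical mean $\hat p_a$, together with a set $High$ of $m$ arms with the highest empirical means. The other arms form $Low$. A *policy* chooses pulls and breaks ties, and may be adaptive and randomized.

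A *stopping rule* is a set of states. It is **$\delta$-sound** if, for every bandit and every policy, the probability of ever visiting a state of the rule in which $High$ is wrong is at most $\delta$.

A state $\sigma'$ *dominates* $\sigma$ if, after renumbering arms, they have the same $High$, no arm has fewer pulls in $\sigma'$, no empirical mean in $High$ is lower, and none in $Low$ is higher. A rule is **monotone** if it contains every state that dominates one of its states.

We write $\ln$ for the natural logarithm, $\log$ for base 2, and $L=\ln(1/\delta)$. Let $d(q,x)$ be the Kullback–Leibler divergence between Bernoulli distributions. Let $d^+(q,x)$ equal $d(q,x)$ if $q>x$, and 0 otherwise. Define $d^-$ likewise for $q<x$. If $\hat p_{a,N}$ is the average of the first $N$ rewards of arm $a$, the maximal form of the Chernoff bound gives, for either sign and all $M,s>0$,

$$P\big(\exists N\ge M: d^\pm(\hat p_{a,N},p_a)\ge s\big)\le e^{-Ms}.\tag{1}$$

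## 3. Stopping Rules and PAC Analysis

**CUTOFF:** Let $\hat p_{(i)}$ be the $i^{th}$ highest empirical mean. Kalyanakrishnan & Stone (2010, Section 4) choose a cutoff $c\in(\hat p_{(m+1)},\hat p_{(m)}+\epsilon)$ and invert Hoeffding's inequality. This gives $\delta^c_h=e^{-2N_h(\hat p_h+\epsilon-c)^2}$ in $High$ and $\delta^c_l=e^{-2N_l(c-\hat p_l)^2}$ in $Low$. They propose $\delta^c=1-\prod_a(1-\delta_a^c)$ as a bound on the mistake probability under any policy. Their cutoff $\hat c$ divides the interval in proportion to the standard errors of arms $(m+1)$ and $(m)$.

The following failure involves neither adaptive sampling nor optional stopping. Optimizing $c$, or using tighter inequalities, only lowers the reported bound.

**Theorem 1.** *Let $m=1$, $\epsilon=0.1$ and $n=\lceil e^{N/40}\rceil$, with $N$ a multiple of 100. Let $p_1=0.605$ and let all other means be $0.5$. Pull each arm $N$ times. As $N\to\infty$, $\delta^{\hat c}\to0$ in probability, while the probability that $High$ is wrong tends to 1.*

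*Proof.* An arm of mean $0.5$ has empirical mean $0.61$ with probability at least $e^{-Nd(0.61,0.5)}/(N+1)$. Note that $d(0.61,0.5)<0.0245<\frac1{40}<2(0.12)^2$. Hence, with probability tending to 1, at least two such arms reach $0.61$, none exceeds $0.62$, and $\hat p_1<0.61$.

On this event $High$ is wrong. The two leading standard errors differ by less than 1%, so $\hat c$ is at least $0.049$ from both ends of its interval, and $\hat c\ge0.659$. The terms of the leader and of arm 1 therefore vanish. Every other term is at most $e^{-2N(0.659-\hat p_a)_+^2}$, whose expectation is at most

$$(N+1)\max_u e^{-2N(u^2+(0.159-u)_+^2)}=(N+1)e^{-(0.159)^2N}.$$

Since $(0.159)^2>\frac1{40}$, the sum of these terms tends to 0 in probability. □

**RIVALS:** The leader in Theorem 1 is the luckiest member of a crowd. Rivals (Algorithm 1) measures such crowds. Define

$$\lambda(N)=2\log^2(4N),\qquad \psi(N,z)=\min\{1,\lambda(N)(1+z)e^{-z}\},$$
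$$w(r)=4r(1+\ln r)^2,\qquad \phi(t)=t(1+\ln(1/t)),$$

with $\psi(N,\infty)=\phi(0)=0$. Comparison with an integral gives $\sum_{r\ge1}1/w(r)\le\frac12$.

**Algorithm 1** Rivals$(\sigma,\epsilon,\delta)$

1. For $h\in High$, let $\delta_h(x)=\psi(N_h,N_hd^+(\hat p_h,x))$.
2. For $l\in Low$, let $\delta_l(x)=\psi(N_l,N_ld^-(\hat p_l,x))$.
3. Let $R(x)=1+|\{l\in Low:\delta_l(x)>\frac12\}|$.
4. Let $S(y)=1+|\{h\in High:\delta_h(y)>\frac12\}|$.
5. Let $F(x)=\min\{1,w(R(x))\max_h\delta_h(x)\}$.
6. Let $G(y)=\min\{1,w(S(y))\max_l\delta_l(y)\}$.
7. Let $\tilde\delta(\sigma)=\phi\big(\sup\{F(x)G(y):x\ge0,\ x+\epsilon\le y\le1\}\big)$.
8. Stop and return $High$ if $\tilde\delta(\sigma)\le\delta$.

**Theorem 2.** Rivals *is $\delta$-sound and monotone.*

*Proof.* Draw each arm's infinite reward sequence in advance. Let $U_a=\inf_N\psi(N,Nd^+(\hat p_{a,N},p_a))$, and define $V_a$ likewise with $d^-$. These variables do not depend on the policy. We first show that

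$$P(U_a\le t)\le t\quad\text{and}\quad P(V_a\le t)\le t.\tag{2}$$

For $z>0$, cut $[2^{k-1},2^k)$ into $j=\lceil z\rceil$ intervals whose endpoints have ratio $2^{1/j}$. Apply (1) to each. The probability that $Nd^+(\hat p_{a,N},p_a)\ge z$ for some $N\in[2^{k-1},2^k)$ is then at most

$$je^{-z2^{-1/j}}\le2(1+z)e^{-z}.$$

In this range $\lambda(N)\ge2(k+1)^2$, so $\psi$ falls to $t<1$ with probability at most $t/(k+1)^2$. Summing over $k\ge1$ gives (2) for $U_a$. The argument for $V_a$ is identical.

List $B$ as $b_1,b_2,\dots$ by non-increasing true mean, and $T_m$ as $g_1,g_2,\dots$ by non-decreasing true mean. Put

$$R_i=1+|\{k<i:V_{b_k}>\tfrac12\}|,\qquad F^*=\min\{1,\min_i w(R_i)U_{b_i}\},$$
$$S_j=1+|\{k<j:U_{g_k}>\tfrac12\}|,\qquad G^*=\min\{1,\min_j w(S_j)V_{g_j}\}.$$

Suppose $High$ is wrong at some time. Let $b_i$ be the *first* arm of its list in $High$, and $g_j$ the *first* arm of its list in $Low$. Set $x=p_{b_i}$ and $y=p_{g_j}$, so that $y>x+\epsilon$. For $k<i$, arm $b_k$ is in $Low$ and has mean at least $x$. Thus $\delta_{b_k}(x)\ge\delta_{b_k}(p_{b_k})\ge V_{b_k}$, and $R(x)\ge R_i$. Also $\delta_{b_i}(x)\ge U_{b_i}$, so $F(x)\ge F^*$. Symmetrically, $G(y)\ge G^*$. Every wrong state visited therefore has $\tilde\delta\ge\phi(F^*G^*)$.

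Now $R_i$ is independent of $(U_{b_i},V_{b_i})$. For fixed $r$, the events $\{R_i=r,\ V_{b_i}>\frac12\}$ are disjoint in $i$, so (2) gives $\sum_iP(R_i=r)\le2$. Hence, for $t<1$,

$$P(F^*\le t)\le\sum_r\sum_iP(R_i=r)\frac{t}{w(r)}\le t.$$

The same holds for $G^*$, which depends on different arms and so is independent of $F^*$. Since $\phi$ is the distribution function of a product of two independent uniform variables, $P(\phi(F^*G^*)\le\delta)\le\delta$. This proves soundness.

For monotonicity it suffices that $\psi(N,Ns)$ is non-increasing in $s$ and in real $N\ge1$. The first is clear. For the second, wherever $\lambda(N)(1+z)e^{-z}\le1$ with $z=Ns$, we have $z>3$. The logarithmic derivative of this expression in $N$ is then

$$\frac1N\Big(\frac2{\ln(4N)}-\frac{z^2}{1+z}\Big)<0.\qquad\square$$

The soundness proof uses only independence and (1), so it covers all reward distributions on $[0,1]$.

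## 4. Optimality at Each State

Could a different use of hindsight accept much weaker evidence? We show that the crowds counted by Rivals can actually be used to produce mistakes. Given a state, let

$$r(x)=\max\{1,|\{l\in Low:\hat p_l\ge x\}|\},\qquad s(y)=\max\{1,|\{h\in High:\hat p_h\le y\}|\}.$$

With $Q(z)=e^{-z}/(5(1+z))$, define

$$f_h(x)=\min\{1,r(x)Q(N_hd^+(\hat p_h,x))\},\qquad g_l(y)=\min\{1,s(y)Q(N_ld^-(\hat p_l,y))\}.$$

**Theorem 3.** *If $\sigma$ belongs to a monotone $\delta$-sound rule, then for all $h\in High$, $l\in Low$ and $x,y\in(0,1)$ with $y\ge x+\epsilon$,*

$$f_h(x)\,g_l(y)\le3\delta.\tag{3}$$

*Proof.* For small $\xi>0$, build a bandit as follows.

- Each $a\in Low-\{l\}$ contributes an arm of mean $x-\xi$ if $\hat p_a\ge x$, and of mean 0 otherwise.
- Each $a\in High-\{h\}$ contributes an arm of mean $y+\xi$ if $\hat p_a\le y$, and of mean 1 otherwise.
- Two further arms have means $x-\xi$ and $y+\xi$.

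The $m^{th}$ highest mean is $y+\xi$. At least $r(x)$ arms have mean $x-\xi$, and all of them lie in $B$. At least $s(y)$ arms have mean $y+\xi$.

The policy pulls each arm of mean $x-\xi$ exactly $N_h$ times, and each arm of mean $y+\xi$ exactly $N_l$ times. Suppose one of the former averages at least $\hat p_h$, and one of the latter at most $\hat p_l$. The policy then freezes these two and pulls all other arms in turn.

By the strong law of large numbers, it eventually reaches a state dominating $\sigma$, with the frozen arms in the roles of $h$ and $l$. That state belongs to the rule, and its $High$ is wrong. Letting $\xi\to0$,

$$\delta\ge\big(1-(1-\alpha)^{r(x)}\big)\big(1-(1-\alpha')^{s(y)}\big),$$

where $\alpha=P(\mathrm{Bin}(N_h,x)\ge N_h\hat p_h)$ and $\alpha'=P(\mathrm{Bin}(N_l,y)\le N_l\hat p_l)$.

The theorem of Serov & Zubkov (2012) gives $P(\mathrm{Bin}(N,x)\ge k)\ge1-\Phi(\sqrt{2z})$ for integers $0\le k\le N$. Here $z=Nd^+(k/N,x)$, and $\Phi$ is the standard normal distribution function. The standard estimate $1-\Phi(t)\ge\Phi'(t)/(1+t)$ shows that this is at least $Q(z)$. Lower tails are symmetric. Finally, $1-(1-\alpha)^r\ge(1-\frac1e)\min\{1,r\alpha\}$ and $(1-\frac1e)^2>\frac13$. □

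Let $\sigma^{1+\eta}$ denote $\sigma$ with every $N_a$ multiplied by $1+\eta$; Algorithm 1 makes sense for non-integer counts. Let $\Lambda=\lambda(2\max_aN_a)$. Note that $\Lambda\ge18$, and that $\ln\Lambda$ grows as $\ln\ln\max_aN_a$.

**Theorem 4.** *For all $\tau\in(0,\frac12)$ and $\eta\in(0,1]$ there is a constant $K$, independent of $n$, $m$, $\epsilon$ and $\delta$, with the following property. Suppose all empirical means of $\sigma$ lie in $[\tau+\epsilon,1-\tau-\epsilon]$, and $L\ge K\ln\Lambda$. If any monotone $\delta$-sound rule stops at $\sigma$, then* Rivals *stops at $\sigma^{1+\eta}$.*

*Proof.* Let $J=[\tau,1-\tau]$. From $\partial_xd(q,x)=\frac{x-q}{x(1-x)}$ we obtain, for $q,x\in J$,

$$2(x-q)^2\le d(q,x)\le(x-q)^2/\tau.\tag{4}$$

It also follows that the derivative of $\ln d(q,x)$ with respect to $\ln|x-q|$ is at most $1/\tau$. Choose $\gamma\in(0,1)$ with $(1+\gamma)^{1/\tau}\le1+\eta/2$. Then stretching $x-q$ by a factor of at most $1+\gamma$, within $J$, multiplies $d(q,x)$ by at most $1+\eta/2$.

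Below, $F,G,R,S$ refer to $\sigma^{1+\eta}$, while $f,g,r,s,N_a$ refer to $\sigma$. We bound $F(x)G(y)$ by applying (3) at a nearby pair $(x',y')$.

*Step 1: every arm is well sampled.* Apply (3) with $y=\hat p_l$ and $x=\hat p_l-\epsilon$. We have $g_l(y)\ge\frac15$ and $Q(z)\ge e^{-2z}/5$. Hence $N_hd^+(\hat p_h,x)\ge(L-\ln75)/2\ge L/3$ for large $K$. Using (4) and the symmetric choice $x=\hat p_h$, $y=\hat p_h+\epsilon$, we get

$$\min\{N_h,N_l\}\,(\hat p_h-\hat p_l+\epsilon)^2\ge\tau L/3\quad\text{for all }h\in High,\ l\in Low.\tag{5}$$

*Step 2: reductions.* Fix $x,y$ with $y\ge x+\epsilon$. Let $\hat p_{\min}$ and $\hat p_{\max}$ be the extreme empirical means. Move $x$ to the nearest point of $[\hat p_{\min}-\epsilon,\hat p_{\max}]$, and $y$ to the nearest point of $[\hat p_{\min},\hat p_{\max}+\epsilon]$. This preserves $y\ge x+\epsilon$. It does not decrease $F$, because $R$ is constant below $\hat p_{\min}$ and $F(\hat p_{\max})=1$. Likewise it does not decrease $G$. So we may assume $x,y\in J$.

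Let $h$ and $l$ attain the maxima in $F(x)$ and $G(y)$. Put $u=\hat p_h-x$ and $v=y-\hat p_l$, so that $u+v\ge\epsilon$. Reflecting rewards and exchanging $High$ with $Low$ preserves both (3) and $\tilde\delta$. We may therefore assume $u\le v$, whence $\epsilon\le2v$.

*Step 3: counted arms are close.* Suppose $a\in High$ is counted in $S(y)$, and let $\beta=(\hat p_a-y)_+$. Since $(1+z)e^{-z}\le2e^{-z/2}$, the condition $\delta_a(y)>\frac12$ and (4) give

$$N_a\beta^2\le\ln(4\Lambda)\le2L/K.$$

Together with (5), this yields

$$\beta\le\sqrt{6/(\tau K)}\,(\hat p_a-\hat p_l+\epsilon)\le\sqrt{6/(\tau K)}\,(\beta+3v).$$

Thus $\beta\le\gamma^2v$ for large $K$. The same computation, applied to $\hat p_h-\hat p_a+\epsilon$, gives $(x-\hat p_a)_+\le\gamma^2v$ for every $a\in Low$ counted in $R(x)$.

*Step 4: the nearby pair.* Let $x'$ be the minimum of $x$ and the empirical means counted in $R(x)$. Let $y'$ be the maximum of $y$ and those counted in $S(y)$. If $u>\gamma v$, Step 3 gives

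$$r(x')\ge R(x)/2,\qquad d^+(\hat p_h,x')\le(1+\eta/2)\,d^+(\hat p_h,x),\tag{6}$$
$$s(y')\ge S(y)/2,\qquad d^-(\hat p_l,y')\le(1+\eta/2)\,d^-(\hat p_l,y).\tag{7}$$

If $u\le\gamma v$, take instead $x'=\hat p_h$, and replace $y'$ by $\max\{y',\hat p_h+\epsilon\}$. Since $\hat p_h+\epsilon\le y+\gamma v$, (7) still holds, and now $f_h(x')\ge\frac15$. In both cases $x',y'\in J$ and $y'\ge x'+\epsilon$.

*Step 5: comparison.* Write $f=f_h(x')$, and let $C$ denote constants depending only on $\eta$. We claim that

$$F(x)\le C\Lambda f^{1+\eta/12}.\tag{8}$$

This is trivial if $f\ge\frac15$. Otherwise (6) holds. Put $z=N_hd^+(\hat p_h,x)$ and $r=r(x')$. Then $f=rQ(z')$ for some $z'\le(1+\eta/2)z$, so

$$r\le5e^{3z},\qquad r\le10f(1+z)e^{(1+\eta/2)z},\qquad f\ge e^{-3z}/5.$$

These three bounds give

$$F(x)\le w(2r)\Lambda(1+2z)e^{-(1+\eta)z}\le C\Lambda f(1+z)^4e^{-\eta z/2}\le C\Lambda fe^{-\eta z/4}\le C\Lambda f^{1+\eta/12}.$$

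By (7), the analogue of (8) holds for $G(y)$ and $g_l(y')$. Now (3) gives $F(x)G(y)\le C\Lambda^2\delta^{1+\eta/12}$. For large $K$ this is at most $\delta^{1+\eta/24}$, and $\phi(\delta^{1+\eta/24})\le\delta$. □

## 5. Sample Complexity Results

A competitor might use a non-monotone rule, or one valid only under its own policy. In this section we allow both, taking $\epsilon=0$. Call an algorithm *$\delta$-correct* if, on every bandit with $p_m>p_{m+1}$, it stops almost surely and returns $T_m$ with probability at least $1-\delta$. Its *cost* on a bandit is its expected number of pulls when the arms are numbered uniformly at random.

Fix *levels* $1>q_1>\dots>q_k>0$ and an index $1\le k_0<k$. Call levels $i\le k_0$ *upper* and the others *lower*. Consider the bandit with $n_j\ge1$ arms of mean $q_j$, and let $m=n_1+\dots+n_{k_0}$. Let $T^*$ be the minimum of $\sum_jn_jN_j$ subject to the following constraints, for every upper $i$ and lower $j$:

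$$N_i\,d(q_i,q_j)\ge\ln(n_j/\delta),\qquad N_j\,d(q_j,q_i)\ge\ln(n_i/\delta),\tag{9}$$
$$\min_{x\in[q_j,q_i]}\big(N_i\,d(q_i,x)+N_j\,d(q_j,x)\big)\ge\ln(1/\delta).\tag{10}$$

Constraint (10) is the familiar one for fixed $n$ (Garivier & Kaufmann, 2016). Constraint (9) is the price of multiplicity.

**Theorem 5.** *Let $\delta\to0$, with $n_1,\dots,n_k$ varying arbitrarily subject to $\ln\ln n=o(L)$. The infimum of the cost over all $\delta$-correct algorithms is $(1+o(1))T^*$. This cost is attained by algorithms that stop according to* Rivals.

*Proof.* *Lower bound.* Precede the algorithm by a random renumbering of the arms. Let $N_j$ be the expected number of pulls of an arm at level $j$, and let $E$ be the event that $T_m$ is returned. For another bandit $p'$ with means in $(0,1)$, Lemma 1 of Kaufmann et al. (2016) gives

$$\sum_a\mathbb E_p[\text{pulls of }a]\,d(p_a,p'_a)\ge d\big(P_p(E),P_{p'}(E)\big)\ge(1-\delta)\ln\frac1{P_{p'}(E)}-\ln2.\tag{11}$$

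Truncating the run shows that this holds even if the algorithm need not stop under $p'$. The probability of a given answer within a given number of pulls is continuous in the means. So if a family of answers is wrong for bandits with distinct means arbitrarily close to $p'$, its probability under $p'$ is at most $\delta$.

To obtain (10), move one arm of level $i$ and one of level $j$ to mean $x$. Then $P_{p'}(E)\le\delta$.

To obtain (9), move one arm $h$ of level $i$ to mean $q_j$. As $a$ ranges over the $n_j+1$ arms now having that mean, the answers $(T_m-\{h\})\cup\{a\}$ are equally likely. Once ties are broken by a small perturbation, at most one of them is right. Hence $P_{p'}(E)\le\delta/n_j$. The second half of (9) is symmetric.

By (11), the vector $(1+o(1))(N_1,\dots,N_k)$ is feasible, which proves the lower bound.

*Upper bound.* Fix $\eta\in(0,1)$ and an optimal solution $N^*$. We have $N_j^*=\Omega(L)$ and $N_j^*\le T^*=O(n\ln(n/\delta))$. Consequently $n=o(T^*)$, and $\Lambda=\lambda(2\max_jN_j^*)$ satisfies $\ln\Lambda=o(L)$.

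Choose $\gamma>0$ less than a quarter of the smallest spacing between levels. We also require that moving $q_i$ and $q_j$ towards each other, by at most $2\gamma$ each, leaves every left-hand side in (9) and (10) at least $\frac{1+\eta/2}{1+\eta}$ times its former value. This can be arranged uniformly in $N_i,N_j$: map the two intervals affinely onto each other, and note that $d(q,x)/(q-x)^2$ extends to a positive continuous function on $(0,1)^2$. Put

$$M_j=(1+\eta)N_j^*+\frac{\ln(n/n_j)}{2\gamma^2}.$$

The policy runs in phases $t=1,2,\dots$, retaining all samples. In phase $t$ it pulls each arm $a$ until, for some $j$, the arm has at least $tM_j$ pulls and $|\hat p_a-q_j|\le\gamma$. The arm is then *assigned* to level $j$. Call the phase *good* if no arm is assigned across the boundary between upper and lower levels, and at most $2n_j$ arms are assigned to each level $j$.

By (1) and (9), an arm of level $j$ is assigned to a given level across the boundary with probability at most $(\delta/n_j)^t$. By (1), an arm of any other level is assigned to $j$ with probability at most

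$$2e^{-2\gamma^2tM_j}\le2(n_j/n)\delta^{ct},$$

for a constant $c>0$. The union bound and Markov's inequality show that phase $t$ fails to be good with probability at most $k^2\delta^t+2k\delta^{ct}$. The index $I$ of the first good phase therefore has expectation $1+o(1)$.

Let $D_a$ be the last $N$ with $|\hat p_{a,N}-p_a|>\gamma$, or 0 if there is none. Then $\mathbb E[D_a]=O(1)$. By the end of phase $I$, an arm $a$ of level $j$ has at most $IM_j+D_a+1$ pulls. Since $\sum_jn_j\ln(n/n_j)\le n\ln k$, the expected total is at most $(1+\eta+o(1))T^*$.

We next show that $\tilde\delta\le\delta/2$ after a good phase, for small $\delta$. By monotonicity we may suppose that arms assigned to level $j$ have $(1+\eta)N_j^*$ pulls, and that their empirical means equal $q_j$ shifted by $\gamma$ towards the boundary. An arm assigned to a lower level $j$ is then counted in $R(x)$ only if $x\le q_j+2\gamma$, and symmetrically for $S(y)$. Fix $x\le y$.

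- Suppose $x\le q_{k_0+1}+2\gamma$. Among lower levels with $x\le q_j+2\gamma$, choose $j$ with the largest $n_j$. Then $R(x)\le3kn_j$, and (9) gives
$$F(x)\le w(3kn_j)\,\Lambda\,\phi\big((\delta/n_j)^{1+\eta/2}\big)\le\delta^{1+\eta/4}.$$
- If $y\ge q_{k_0}-2\gamma$, the same bound holds for $G(y)$.
- Otherwise $R(x)=S(y)=1$. By (10), the exponents $z$ in any $\delta_h(x)$ and $\delta_l(y)$ sum to at least $(1+\eta/2)L$. Again $F(x)G(y)\le\delta^{1+\eta/4}$.

Thus $\tilde\delta\le\phi(\delta^{1+\eta/4})\le\delta/2$.

To ensure termination on other bandits, also run round-robin sampling on separate samples, giving it one pull for every $\lceil1/\eta\rceil$ pulls of the main policy. Stop when either run has $\tilde\delta\le\delta/2$. Under round-robin sampling, $\tilde\delta\to0$ almost surely whenever $p_m>p_{m+1}$. By Theorem 2 the combination is $\delta$-correct. Its cost is at most $((1+\eta)^2+o(1))T^*$, and $\eta$ is arbitrary. □

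**COMPARISONS:** Two examples with $m=n/2$ show the gain over fixed union bounds. In both we compare states whose empirical means equal the true means.

First take two fixed levels $q_{1,2}=\frac12\pm\Delta$, with $\ln\ln n\ll L\ll\ln n$. Rivals needs $(1+o(1))\ln n/d(q_1,q_2)$ pulls per arm. At equal counts, LUCB++ and the likelihood ratio rule need at least $\ln(n/2)/d(q_1,\frac12)$. Comparing power series in $\Delta$ gives $d(q_1,q_2)\ge4d(q_1,\frac12)$. Thus Rivals saves a factor of at least 4 asymptotically, even though every arm is near the boundary.

Next fix $\delta$, place two arms at $\frac12\pm\frac1n$, and divide the rest equally between $\frac34$ and $\frac14$. After $O(\ln n)$ pulls of each outer arm, $R(x)\le2$ for $x>\frac38$, and $S(y)\le2$ for $y<\frac58$. Rivals therefore stops with $O(n^2\ln\ln n)$ pulls in total, whereas the other two rules need $\Omega(n^2\ln n)$.

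## 6. Related Work and Discussion

The closest results are those of Simchowitz et al. (2017) and Chen et al. (2017). They show that an arm needs on the order of $\Delta^{-2}\ln(r/\delta)$ pulls if $r$ opposing arms lie within $\Delta$ of it. Simchowitz et al. interpret this as an instance-dependent union bound, and Chen et al. match it up to constant and doubly logarithmic factors with an elimination algorithm. The symmetry argument for (9) follows their ideas. We add a certificate that any policy can use, its optimality at individual states, and the exact constant. For $m=1$, Aronow et al. (2026) resolve the gap-entropy conjecture, which concerns sample complexity up to constant factors, and de Heide (2026) explains where the union bound enters through familywise error control.

Several ingredients of Theorem 2 are borrowed. The proof of (2) is a peeling argument in the style of Garivier & Cappé (2011), and $\phi$ is Fisher's combination of two $p$-values. Counting large $p$-values to set a Bonferroni factor is studied by Finner & Gontscharuk (2009). The counter $R_i$ is a form of the adaptive spending of Tian & Ramdas (2019), run here along the unknown order of the true means. For samples of fixed size, Hung & Fithian (2019) verify a winner without multiplicity correction in certain exponential families, and Zrnic & Fithian (2024) correct only for competitive candidates. Neither treats adaptive sampling.

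Our results have limits. Theorem 1 refutes the bound used to justify Adapt, but does not determine the mistake probability under Adapt's own policy. Theorem 4 requires monotonicity, interior empirical means, and $\ln(1/\delta)$ large relative to $\ln\ln\max_aN_a$. The policy in Theorem 5 is correct on every bandit, but is tuned to one multiset of means. Whether a single policy attains $T^*$ without that knowledge remains open. Finally, the gains we prove are asymptotic, and we have not measured them experimentally.

## References

Aronow, P. M., Kallus, Nathan, and Lopatto, Patrick. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Chen, Lijie, Li, Jian, and Qiao, Mingda. Nearly instance optimal sample complexity bounds for top-k arm selection. In *Proc. AISTATS*, 2017.

de Heide, Rianne. Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903, 2026.

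Finner, Helmut and Gontscharuk, Veronika. Controlling the familywise error rate with plug-in estimator for the proportion of true null hypotheses. *Journal of the Royal Statistical Society B*, 71(5), 2009.

Garivier, Aurélien and Cappé, Olivier. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *Proc. COLT*, 2011.

Garivier, Aurélien and Kaufmann, Emilie. Optimal best arm identification with fixed confidence. In *Proc. COLT*, 2016.

Hung, Kenneth and Fithian, William. Rank verification for exponential families. *Annals of Statistics*, 47(2), 2019.

Kalyanakrishnan, Shivaram and Stone, Peter. Efficient selection of multiple bandit arms: Theory and practice. In *Proc. ICML*, pp. 511–518, 2010.

Kalyanakrishnan, Shivaram, Tewari, Ambuj, Auer, Peter, and Stone, Peter. PAC subset selection in stochastic multi-armed bandits. In *Proc. ICML*, pp. 655–662, 2012.

Kaufmann, Emilie and Kalyanakrishnan, Shivaram. Information complexity in bandit subset selection. In *Proc. COLT*, 2013.

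Kaufmann, Emilie and Koolen, Wouter M. Mixture martingales revisited with applications to sequential tests and confidence intervals. *Journal of Mach. Learn. Research*, 22, 2021.

Kaufmann, Emilie, Cappé, Olivier, and Garivier, Aurélien. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Mach. Learn. Research*, 17, 2016.

Serov, Alexander A. and Zubkov, Andrew M. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.

Simchowitz, Max, Jamieson, Kevin, and Recht, Benjamin. The Simulator: Understanding adaptive sampling in the moderate-confidence regime. In *Proc. COLT*, 2017.

Tian, Jinjin and Ramdas, Aaditya. Online control of the familywise error rate. arXiv:1910.04900, 2019.

Zrnic, Tijana and Fithian, William. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.
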